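# A Short Proof of the Worst-Case Bound for Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade, Seeger and Foster bounded the log-loss regret of Bayesian prediction with a Gaussian process prior, on every data sequence, by a squared RKHS norm plus a log-determinant. We give a short proof of their theorem in full generality. Convexity shows that the regret is at most that of Gaussian regression on suitably chosen labels. The Gaussian regret is explicit, and the inequality $2ab\le a^2+b^2$ bounds it. The proof needs no relative entropy, posterior computation, feature coordinates or representer theorem. Its equality case gives the exact loss of Gaussian regression, and hence the minimax property of that strategy.

## 1 Introduction

We consider a learner who, in rounds $t=1,\dots,T$, sees an input $x_t$, announces a distribution for the label $y_t$, and pays the negative log-probability of the label that occurs. The sequence is arbitrary. The *regret* against a function $f$ is the learner's total loss minus the total loss of always predicting with $f$. Kakade, Seeger and Foster [2005] showed that the Bayesian learner with a Gaussian process prior has regret at most $\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|$, where $\boldsymbol K$ is the kernel matrix and $c$ bounds the curvature of the loss.

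Their proof, published in Seeger et al. [2008], extends the variational argument of Kakade and Ng [2004]. It builds an auxiliary Gaussian process with mean $f$ and balances the expected loss of that process against its relative entropy to the prior. The same method appears in Huggins and Tenenbaum [2015] and Di Gennaro et al. [2026]. A second approach integrates over a finite-dimensional parameter. Zhdanov and Vovk [2009] do this for Gaussian likelihoods and then pass to kernels. Clerico et al. [2025] treat generalized linear models by expanding the regularized loss about its minimizer.

In this paper, we compare likelihoods directly. Under each likelihood term we place a multiple of a Gaussian likelihood that touches it at $f(x_t)$. The average of a Gaussian likelihood over the prior is again a Gaussian density, and its normalizing constant supplies the determinant. One line of algebra supplies the norm.

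Both ingredients are known. The Gaussian minorant is the quadratic bound of Böhning and Lindsay [1988]. Such minorants were used to bound marginal likelihoods in approximate inference by Jaakkola and Jordan [2000] and Gibbs and MacKay [2000], and in the fixed-curvature form used here by Khan et al. [2010]. The algebraic step identifies the optimal value of kernel ridge regression (see Zhdanov and Kalnishkan [2013]), a case of the formula of Aronszajn [1950] for the norm of a sum of kernels. We prove both in place. Our contribution is to observe that, with the minorant anchored at the competitor, they give the whole theorem. We are not aware of an earlier proof along these lines.

Section 2 fixes the model, Section 3 proves the bounds and compares the argument with earlier ones, and Section 4 deduces the minimax property.

## 2 Bayesian Prediction with a Gaussian Process Prior

Let $K$ be a positive semidefinite kernel on a set $\mathcal X$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ contains the functions $K(\cdot,x)$, and $(f,K(\cdot,x))_K=f(x)$ for all $f\in\mathcal H$.

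Fix inputs $x_1,\dots,x_T$, which we suppress in the notation, and labels $\boldsymbol y=(y_1,\dots,y_T)\in\mathcal Y^T$. The kernel matrix $\boldsymbol K=(K(x_s,x_t))_{s,t}$ may be singular. For a function $f$, write $\boldsymbol f=(f(x_1),\dots,f(x_T))^\top$. The Euclidean norm is $\|\cdot\|$ and the determinant is $|\cdot|$.

A likelihood $P(y|u)$ is a probability or density for the label given a latent value $u\in\mathbb R$. For $\boldsymbol u\in\mathbb R^T$, put $P(\boldsymbol y|\boldsymbol u)=\prod_tP(y_t|u_t)$, so that the total loss of $f$ is $-\log P(\boldsymbol y|\boldsymbol f)$. Under the zero-mean Gaussian process prior with covariance $K$, the latent values have law $\mathcal N(\boldsymbol 0,\boldsymbol K)$. By the chain rule, the total loss of the Bayesian learner is $-\log P_{\rm bayes}(\boldsymbol y)$, where

$$P_{\rm bayes}(\boldsymbol y)=\mathbb E_{\boldsymbol u\sim\mathcal N(\boldsymbol 0,\boldsymbol K)}\,P(\boldsymbol y|\boldsymbol u).$$

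We need one fact from probability: a sum of independent Gaussian vectors is Gaussian, and the covariances add. In terms of densities, for $\sigma^2>0$ and all $\boldsymbol z\in\mathbb R^T$,

$$\mathbb E_{\boldsymbol u\sim\mathcal N(\boldsymbol 0,\boldsymbol K)}\,\mathcal N(\boldsymbol z|\boldsymbol u,\sigma^2\boldsymbol I)=\mathcal N(\boldsymbol z|\boldsymbol 0,\boldsymbol K+\sigma^2\boldsymbol I).\tag{1}$$

## 3 Worst-Case Bounds

The two theorems below are Theorems 3.1 and 3.2 of Kakade, Seeger and Foster [2005].

**Theorem 3.1:** *Suppose that $c>0$ satisfies $-\frac{d^2}{du^2}\log P(y_t|u)\le c$ for every $t\le T$ and $u\in\mathbb R$. Then every $f\in\mathcal H$ satisfies*

$$-\log P_{\rm bayes}(\boldsymbol y)\le-\log P(\boldsymbol y|\boldsymbol f)+\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|.$$

**Proof:** Put $\sigma^2=1/c$ and define real labels

$$z_t=f(x_t)+\sigma^2\,\frac{d}{du}\log P(y_t|u)\Big|_{u=f(x_t)}.$$

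The function $u\mapsto\log P(y_t|u)-\log\mathcal N(z_t|u,\sigma^2)$ is convex by hypothesis, and its derivative vanishes at $f(x_t)$ by the choice of $z_t$. It is therefore smallest at $f(x_t)$. Summing over $t$ and exponentiating gives

$$\frac{P(\boldsymbol y|\boldsymbol u)}{P(\boldsymbol y|\boldsymbol f)}\ge\frac{\mathcal N(\boldsymbol z|\boldsymbol u,\sigma^2\boldsymbol I)}{\mathcal N(\boldsymbol z|\boldsymbol f,\sigma^2\boldsymbol I)}\qquad\text{for all }\boldsymbol u\in\mathbb R^T.\tag{2}$$

Average over $\boldsymbol u$ using Eq. 1. With $\boldsymbol\alpha=(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}\boldsymbol z$, we obtain

$$\frac{P_{\rm bayes}(\boldsymbol y)}{P(\boldsymbol y|\boldsymbol f)}\ge\frac{\mathcal N(\boldsymbol z|\boldsymbol 0,\boldsymbol K+\sigma^2\boldsymbol I)}{\mathcal N(\boldsymbol z|\boldsymbol f,\sigma^2\boldsymbol I)}=|\boldsymbol I+c\boldsymbol K|^{-1/2}\exp\left(\frac{c\|\boldsymbol z-\boldsymbol f\|^2-\boldsymbol\alpha^\top\boldsymbol z}{2}\right).\tag{3}$$

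Let $g=\sum_t\alpha_tK(\cdot,x_t)$, so that $(g,f)_K=\boldsymbol\alpha^\top\boldsymbol f$ and $\|g\|_K^2=\boldsymbol\alpha^\top\boldsymbol K\boldsymbol\alpha$. Applying $2(a,b)\le\|a\|^2+\|b\|^2$ in $\mathcal H$ and in $\mathbb R^T$,

$$\begin{aligned}2\boldsymbol\alpha^\top\boldsymbol z&=2(g,f)_K+2\boldsymbol\alpha^\top(\boldsymbol z-\boldsymbol f)\\&\le\underbrace{\|g\|_K^2+\sigma^2\|\boldsymbol\alpha\|^2}_{=\ \boldsymbol\alpha^\top\boldsymbol z}+\|f\|_K^2+c\|\boldsymbol z-\boldsymbol f\|^2.\end{aligned}\tag{4}$$

Hence the exponent in Eq. 3 is at least $-\frac12\|f\|_K^2$, and taking logarithms proves the theorem. $\square$

For Gaussian regression, both inequalities in the proof can be made tight.

**Theorem 3.2:** *Let $\mathcal Y=\mathbb R$ and $P(y|u)=\mathcal N(y|u,\sigma^2)$. For every sequence,*

$$-\log P_{\rm bayes}(\boldsymbol y)=\min_{f\in\mathcal H}\left\{-\log P(\boldsymbol y|\boldsymbol f)+\frac12\|f\|_K^2\right\}+\frac12\log|\boldsymbol I+\sigma^{-2}\boldsymbol K|,$$

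*and a linear combination of $K(\cdot,x_1),\dots,K(\cdot,x_T)$ attains the minimum.*

**Proof:** Apply the preceding proof with $c=\sigma^{-2}$. Whatever $f$ is, we have $\boldsymbol z=\boldsymbol y$, so Eqs. 2 and 3 are equalities and $g$ does not depend on $f$. For $f=g$ we have $\boldsymbol z-\boldsymbol f=\boldsymbol z-\boldsymbol K\boldsymbol\alpha=\sigma^2\boldsymbol\alpha$, so Eq. 4 is an equality too. Thus the bound of Theorem 3.1, which holds for all $f$, is attained at $g$. $\square$

### 3.1 Interpretation

The proof shows that Gaussian regression is the worst case among likelihoods of curvature at most $c$. This holds beyond Gaussian process priors, because Eq. 2 is pointwise and can be averaged over any distribution. For any prior and any function $f$, the Bayesian regret against $f$ on the labels $\boldsymbol y$ is at most the regret against $f$ of Gaussian regression on the labels $\boldsymbol z$, with the same prior and noise variance $1/c$. For example, logistic regression with $y_t=\pm1$ has $c=1/4$ and

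$$z_t=f(x_t)+\frac{4y_t}{1+e^{y_tf(x_t)}}.$$

These labels occur only in the analysis, so they are free to depend on $f$. The loss need not be convex.

To see what has been saved, write $\boldsymbol B=\boldsymbol I+c\boldsymbol K$. The variational proof takes the following steps.

1. Reduce to a kernel expansion $f$ over the inputs, by the representer theorem.
2. Bound the Bayesian loss by $\mathbb E_Q[-\log P(\boldsymbol y|\boldsymbol u)]+D(Q\,\|\,\text{prior})$, where $D$ is relative entropy.
3. Construct $Q$ with mean $\boldsymbol f$ and covariance $\boldsymbol K\boldsymbol B^{-1}$ at the inputs, as a Gaussian regression posterior for artificial labels.
4. Compute $D(Q\,\|\,\text{prior})=\frac12\left(\|f\|_K^2+\log|\boldsymbol B|+\operatorname{tr}\boldsymbol B^{-1}-T\right)$.
5. Bound the expected excess loss by $\frac c2\operatorname{tr}(\boldsymbol K\boldsymbol B^{-1})$ using the curvature hypothesis, and cancel the traces.

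Our proof keeps the scalar use of curvature from step 5 and replaces everything else by Eqs. 1 and 4. The artificial labels in step 3 are chosen to position a posterior mean. Ours are chosen to match the slope of the loss, which makes the comparison pointwise and removes the need for $Q$.

Integrating over a parameter also avoids relative entropy. To reach Theorem 3.1 that way, one reduces to a finite-dimensional subspace of $\mathcal H$ and realizes the prior in orthonormal coordinates. One then bounds the integral by a multivariate Taylor expansion and converts the resulting determinant by Sylvester's identity. In our proof, $|\boldsymbol I+c\boldsymbol K|$ appears directly, and the infinite-dimensional space enters only through the inner product in Eq. 4.

### 3.2 The Linear Kernel

Take $K(x,x')=x\cdot x'$ on $\mathbb R^d$ and suppose $\|x_t\|\le1$. The function $f(x)=\theta\cdot x$ equals $K(\cdot,\theta)$, so $\|f\|_K=\|\theta\|$. The matrix $\boldsymbol K$ has at most $d$ nonzero eigenvalues, and their sum is at most $T$. By concavity of the logarithm, Theorem 3.1 bounds the regret by

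$$\frac12\|\theta\|^2+\frac d2\log\left(1+\frac{cT}d\right),$$

which is the bound of Kakade and Ng [2004].

## 4 Relationship to Minimax Procedures

For completeness, we derive Corollary 4.4 of Kakade, Seeger and Foster [2005]. The deduction is theirs, and it rests on the equalizer argument of Shtarkov [1987].

Consider Gaussian regression with fixed inputs. Let $\Theta$ be the span of $K(\cdot,x_1),\dots,K(\cdot,x_T)$, and let $q(f)=C\exp(-\frac12\|f\|_K^2)$ be the prior density on this finite-dimensional space. Put

$$M(\boldsymbol y)=\max_{f\in\Theta}P(\boldsymbol y|\boldsymbol f)\,q(f).$$

The *penalized regret* of a density $p$ on $\mathbb R^T$ at $\boldsymbol y$ is $\log(M(\boldsymbol y)/p(\boldsymbol y))$. The *normalized maximum a posteriori* density is $P_{\rm map}=M/\int M$.

**Corollary 4.1:** *In Gaussian regression, for every input sequence, $P_{\rm map}$ exists and equals $P_{\rm bayes}$. This density minimizes the worst-case penalized regret.*

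**Proof:** Theorem 3.2 says that $M=A\,P_{\rm bayes}$, where $A=C\,|\boldsymbol I+\sigma^{-2}\boldsymbol K|^{1/2}$ does not depend on $\boldsymbol y$. Hence $P_{\rm map}=P_{\rm bayes}$, and its penalized regret is $\log A$ at every $\boldsymbol y$. Any density $p$ satisfies $p(\boldsymbol y)\le P_{\rm bayes}(\boldsymbol y)$ at some $\boldsymbol y$, since both integrate to one. At that point its penalized regret is at least $\log A$. $\square$
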